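# On the Chaotic Dynamics of FastICA With the L1-Norm Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Independent component analysis (ICA) can be carried out by optimizing the L1 norm of a projection, but the corresponding FastICA iteration has been seen to run for a thousand steps without stopping. This paper determines what that iteration does on a large finite sample. For symmetric unimodal sources, it converges from at most countably many initial vectors. Near a source $s$ with density $f$, there is a sharp threshold: the iteration converges if $4f(0)<\mathrm{E}\{|s|\}$ and is chaotic if $4f(0)>\mathrm{E}\{|s|\}$. With $T$ samples, it comes within $T^{-1+\varepsilon}$ of the exact L1 solution in $O(\log\log T)$ steps. In the chaotic regime, almost every orbit then fills a set of positive volume according to an invariant density, and meeting a tolerance $\tau$ with $N$ sources takes at least $\tau^{-(N-1)+o(1)}$ iterations. Damping restores convergence for sources that maximize the L1 norm, but no fixed step size does so for sources that minimize it.

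**Index Terms**—Independent component analysis, L1-norm, FastICA, finite-sample convergence, piecewise expanding maps, invariant densities

## 1 Introduction

FastICA [8] is among the most widely used methods for *independent component analysis (ICA)*. It optimizes the average of a nonlinear function of a data projection, and owes its popularity to its fast local convergence. The absolute value is a natural choice of function, since it matches the Laplacian likelihood and gives little weight to outliers. Its sample average is also the criterion of *L1-norm principal component analysis (L1-PCA)* [10], [12].

Martín-Clemente and Zarzoso [14] proved that independent components are stationary points of this criterion and classified them as maxima or minima. They also tested the associated iteration, called *FastICA-abs*. On clean data, between 11 and 76 percent of its runs were still going after 1,000 steps [14, Table 1]. This happened even for uniform sources, which it separated well. They pointed to the cusp of the Laplacian density and to the choice of density estimator as likely causes.

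We ask what the iteration is doing during those steps. It might be converging slowly, cycling, or drifting away from the source. We prove that, for large samples, it does none of these near a uniform or Laplacian source. It moves chaotically on an attractor of size about $1/T$ next to the exact L1 solution, and each step approximately doubles infinitesimal errors. Chaos also occurs for smooth source densities, and it persists when the true density is given to the algorithm. A single number, computed from the source distribution and the step size, decides between convergence and chaos in every dimension.

Section 2 defines the iteration and reviews related work. Section 3 states the results, Section 4 applies them to standard distributions, and Section 5 concludes. All proofs are in the Appendices.

Vectors and matrices are in boldface, $(\cdot)^\dagger$ is the transpose and $\|\cdot\|$ the Euclidean norm. We set $\mathrm{sign}(0)=0$. A statement holds *with high probability (w.h.p.)* if its probability tends to one as $T\to\infty$, all other parameters being fixed. *Almost every* refers to surface measure on the unit sphere, for fixed data.

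## 2 Problem Formulation and Assumptions

### 2.1 Data Model

The columns of $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_T]$ are independent copies of $\mathbf z=\mathbf Q\mathbf s\in\mathbb R^N$, with $N\ge2$. We write $d=N-1$ and assume:

- A1) The sources $s_i$ are independent, with zero mean and unit variance, and $\mathbf Q$ is orthogonal.
- A2) Each source has a bounded probability density function (pdf) and finite moments of all orders.

As in [14], the data are thus white at the population level. Our local results concern one source, say $s_1$, which is extracted by the first column $\mathbf q_1$ of $\mathbf Q$. Let $f$ be its pdf, and put

$$m=\mathrm E\{|s_1|\},\qquad \rho=2f(0)/m. \tag{1}$$

For these results we also assume:

- A3) $|f(s)-f(0)|\le C|s|$ for some constant $C$, and $\rho\ne1$.

Uniform and Laplacian sources meet all three assumptions. By [14, Theorem 5], $\mathbf q_1$ is a local maximizer of $\mathrm E\{|\mathbf w^\dagger\mathbf z|\}$ on the sphere if $\rho<1$ (their condition C1), and a local minimizer if $\rho>1$ (condition C2).

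### 2.2 The FastICA-abs Iteration

For a unit vector $\mathbf w$, the L1 criterion, its gradient and its tangential gradient are

$$L(\mathbf w)=\frac1T\sum_t|\mathbf w^\dagger\mathbf z_t|,\qquad \mathbf v(\mathbf w)=\frac1T\mathbf Z\,\mathrm{sign}(\mathbf Z^\dagger\mathbf w),\qquad \mathbf u=\mathbf v-L\mathbf w .$$

Following [14], twice the pdf of the projection at zero is estimated by

$$\beta(\mathbf w)=\frac{2}{Th}\sum_t\phi\Big(\frac{\mathbf w^\dagger\mathbf z_t}{h}\Big),\qquad h=h(\mathbf w)=\Big(\frac4{3T}\Big)^{1/5}\hat\sigma(\mathbf w), \tag{2}$$

where $\phi$ is the standard Gaussian pdf and $\hat\sigma(\mathbf w)$ is the sample standard deviation of the projection. We include the step size $\mu\in(0,1]$ of the stabilized algorithm in [8]:

$$\tilde{\mathbf w}=(L-\beta)\mathbf w+\mu\mathbf u,\qquad F(\mathbf w)=\pm\tilde{\mathbf w}/\|\tilde{\mathbf w}\|. \tag{3}$$

For $\mu=1$ this reads $\tilde{\mathbf w}=\mathbf v-\beta\mathbf w$, which is FastICA-abs [14, eq. (13)].

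Since $\tilde{\mathbf w}$ is odd in $\mathbf w$, the sign in (3) does not affect the extracted directions. We choose it so that $\mathbf w^\dagger F(\mathbf w)\ge0$, and set $F(\mathbf w)=\mathbf w$ if $\tilde{\mathbf w}=\mathbf 0$. Wherever $L\ne\beta$,

$$F(\mathbf w)=\frac{\mathbf w+\omega\mathbf u}{\|\mathbf w+\omega\mathbf u\|},\qquad \omega=\frac{\mu}{L-\beta}. \tag{4}$$

An *orbit* is a sequence $\mathbf w_{k+1}=F(\mathbf w_k)$, and its *steps* are $\sigma_k=\|\mathbf w_{k+1}-\mathbf w_k\|$. In practice one stops when $\sigma_k$ falls below a tolerance $\tau$.

### 2.3 Gaps in the Existing Convergence Theory

Convergence analyses of FastICA, including finite-sample ones, assume a smooth nonlinearity [8], [15], [21], [22]. The sample Jacobian is then close to the population Jacobian. This fails for the absolute value, because $\mathbf v$ is piecewise constant. Wang, Díaz and Jiang [20] recently showed that a nonsmooth sample criterion can have spurious local minima near population saddles. Our question concerns instead the motion of an algorithm near the correct solution.

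The statistical accuracy of Newton steps with a nonsmooth score is well studied [1], [3], and the error recursion behind Theorem 2 is of the kind used in [3]. Such bounds do not say whether the iterates converge.

The closest mechanism we know of comes from control theory. An unstable linear system stabilized by quantized feedback can show chaos of small amplitude [5], [7]. Here the role of the quantizer is played by the random hyperplanes $\mathbf w^\dagger\mathbf z_t=0$.

Proving chaos takes more than local instability, since a piecewise expanding map in dimension two or more need not have an invariant density [18]. Existence is known on an interval [11], for piecewise analytic maps of the plane [2], for piecewise affine maps [19] and for generic maps [4]. These results neither cover (3) for general $N$ nor bound the density as $T$ grows. We use the oscillation method of Keller [9] and Saussol [17]. The main new ingredient is Lemma 4, which shows that, w.h.p., no orbit segment of a given length grazes the hyperplanes more than $N-1$ times.

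## 3 Finite-Sample Dynamics of FastICA-abs

### 3.1 Fixed Point Analysis

Call the data *generic* if any $N$ samples are linearly independent, the sample covariance is nonsingular, and $\mathbf z_t^\dagger\mathbf Z\mathbf c\ne0$ for all $t$ and all nonzero $\mathbf c\in\{-1,0,1\}^T$. For $T>N$ this holds almost surely, since it only excludes the zeros of finitely many nonzero polynomials.

**Lemma 1.** *For generic data, the fixed points of $F$ are the zeros of $\mathbf u$, and they are finite in number. Each has a neighborhood on which $\mathbf v$ is constant, and is a strict local maximizer of $L$. An orbit with $\sigma_k\to0$ converges to a fixed point.*

**Lemma 2.** *For generic data, the preimage under $F$ of a null set is null. If $\mu=1$, every point has finitely many preimages.*

Both lemmas are proved in Appendix A. The fixed points are those of Kwak's iteration $\mathbf w\mapsto\mathbf v/\|\mathbf v\|$, which always reaches one of them [10], [13]. FastICA-abs behaves very differently.

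**Theorem 1.** *Assume A1–A2, let all sources be symmetric and unimodal, and let $\mu=1$. Then, w.h.p., the set of initial vectors on the whole sphere for which $\sigma_k\to0$ is at most countable.*

See Appendix C for the proof.

### 3.2 Approach to the L1 Solution

From now on we assume A1–A3. Fix a sufficiently small $\delta>0$, depending only on the source distributions and on $\mu$. An orbit *starts near the source* if $\|\mathbf w_0-\mathbf q_1\|\le\delta$. Let $\hat{\mathbf w}$ be an exact optimizer of $L$ over the cap $\|\mathbf w-\mathbf q_1\|\le2\delta$: a maximizer if $\rho<1$, and a minimizer if $\rho>1$.

**Theorem 2.** *For every $\varepsilon>0$, w.h.p., $\|\hat{\mathbf w}-\mathbf q_1\|\le T^{-1/2+\varepsilon}$ and every orbit starting near the source satisfies*

$$\|\mathbf w_k-\hat{\mathbf w}\|\le T^{-1+\varepsilon}\qquad\text{for all }k\ge k_0 .$$

*Here $k_0=O(\log T)$, and $k_0=O(\log\log T)$ if $\mu=1$.*

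Appendix D contains the proof. The error $T^{-1+\varepsilon}$ is negligible on the statistical scale $T^{-1/2}$. For $\mu=1$ and fixed $N$, it is reached in $O(T\log\log T)$ operations, whereas the exact global search of [12] takes $O(T^N)$.

### 3.3 Convergence or Chaos

The hyperplanes $\mathbf w^\dagger\mathbf z_t=0$ divide the sphere into cells. Across many cells, $F$ contracts like the population map, whose slope at the source is $1-\mu$. Inside one cell, $\mathbf v$ does not move, and the Newton step corrects for a curvature that is absent. The slope there is close to

$$\lambda=1-\frac{\mu}{1-\rho}. \tag{5}$$

**Theorem 3.** *If $|\lambda|<1$, then, w.h.p., every orbit starting near the source converges to a strict local maximizer of $L$, and $L(\mathbf w_k)$ is nondecreasing.*

**Theorem 4.** *Let $|\lambda|>1$ and $\varepsilon>0$. Then, w.h.p., there is a finite family of ergodic $F$-invariant probability measures, each with a density bounded by $T^{N-1+\varepsilon}$, such that almost every orbit starting near the source has the following properties.*

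- *(a) For all large $k$, the derivative of $F$ at $\mathbf w_k$ multiplies the length of every tangent vector by $|\lambda|+O(T^{-1/5})$.*
- *(b) The empirical distribution of $\mathbf w_0,\dots,\mathbf w_k$ converges weakly to a member of the family.*
- *(c) For all large $k$, $\sigma_k\ge(k\log^2k)^{-1/(N-1)}$.*
- *(d) For every $\tau>0$, the upper asymptotic frequency of the indices with $\sigma_k\le\tau$ is at most $T^{\varepsilon}(T\tau)^{N-1}$.*

These theorems are proved in Appendices E and F. By (b) and Theorem 2, the limit points of a typical orbit lie within $T^{-1+\varepsilon}$ of $\hat{\mathbf w}$ and have surface measure at least $T^{-(N-1)-\varepsilon}$. The attractor therefore has full dimension, and the exponent $-1$ in Theorem 2 is optimal. By (c), the number of iterations needed to meet a tolerance $\tau$ is at least $\tau^{-(N-1)+o(1)}$ as $\tau\to0$.

For $\mu=1$ we have $|\lambda|=\rho/|1-\rho|$, so the threshold is $\rho=1/2$, that is, $4f(0)=\mathrm E\{|s_1|\}$. For general step sizes the two theorems give the following rule:

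- Under C1, the iteration converges if $\mu<2(1-\rho)$ and is chaotic if $\mu>2(1-\rho)$.
- Under C2, it is chaotic for every fixed $\mu\in(0,1]$.

The proof of Theorem 4 uses only that $\beta$ is even, positive and analytic, together with (9) and the derivative bounds in Appendix F.1. All of these hold for the constant $\beta\equiv2f(0)$. Exact knowledge of the source density therefore does not remove the chaos.

## 4 Illustrative Examples

Table 1 evaluates (1) and (5) for four standardized distributions. For uniform and Laplacian sources alike, the undamped iteration has $|\lambda|=2$. The logistic case shows that chaos does not require a cusp in the source density.

TABLE 1
Large-Sample Behavior Near a Source

| Source pdf | $\rho$ | $\lambda$ | Behavior at $\mu=1$ | Convergent step sizes |
|---|---|---|---|---|
| $\lvert s\rvert/2$ on $[-\sqrt2,\sqrt2]$ | $0$ | $1-\mu$ | convergent | all |
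| Uniform | $2/3$ | $1-3\mu$ | chaotic | $\mu<2/3$ |
| Logistic | $\pi^2/(12\ln2)$ | $\approx1+5.36\mu$ | chaotic | none |
| Laplacian | $2$ | $1+\mu$ | chaotic | none |

The experiments of [14] stop when $1-|\mathbf w_k^\dagger\mathbf w_{k+1}|<10^{-3}N/T$, which corresponds to $T\tau=\sqrt{0.002NT}$. In the three reported cases, $(N,T)=(2,100)$, $(2,1000)$ and $(3,100)$, this gives $T\tau\approx0.63$, $2$ and $0.77$. The tolerance was thus on the scale $1/T$ of the attractor.

This suggests that the runs that stopped did so by passing close to a repelling fixed point, a form of the false convergence discussed in [21]. The exponent $N-1$ in Theorem 4 is also consistent with the steep rise in failures from two sources to three. These comparisons are qualitative, because our results are asymptotic and do not predict the reported percentages. For much larger $T$, Theorem 2 shows that this particular stopping rule is met near a source, although the orbit does not converge.

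## 5 Conclusion

On a large finite sample, FastICA-abs quickly finds the exact L1 solution to a precision of about $1/T$. What follows is decided by the multiplier (5). The iteration either converges to a local maximizer of the L1 norm or moves chaotically on an attractor of full dimension. For symmetric unimodal sources, the undamped algorithm almost never converges. It should therefore be stopped after a prescribed number of steps, or with a tolerance well above $1/T$.

We have not treated the boundary cases $\rho=1$ and $|\lambda|=1$ in the local analysis, nor whitening by the sample covariance. It also remains open whether the invariant density near a source is unique, and when the lower bound on the stopping time is attained.

## Appendix A
## Proof of Lemmas 1 and 2

For a sign vector $\mathbf c$, write $\mathbf v_{\mathbf c}=\mathbf Z\mathbf c/T$. For generic data, every unit vector has a nonzero sign vector, and $L>0$.

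*Lemma 1.* Since $\mathbf u\perp\mathbf w$, we have $F(\mathbf w)=\mathbf w$ exactly when $\mathbf u=\mathbf 0$. In that case $\mathbf w=\mathbf v_{\mathbf c}/\|\mathbf v_{\mathbf c}\|$ for one of finitely many $\mathbf c$. By genericity, $\mathbf w$ is orthogonal to no sample. Hence $\mathbf v=\mathbf v_{\mathbf c}$ and $L(\mathbf w')=\mathbf v_{\mathbf c}^\dagger\mathbf w'$ for $\mathbf w'$ near $\mathbf w$, which gives a strict local maximum.

If $\sigma_k\to0$, then $\mathbf u(\mathbf w_k)\to\mathbf 0$, because $\mu\|\mathbf u(\mathbf w_k)\|\le\|\tilde{\mathbf w}_k\|\sigma_k$ and $\tilde{\mathbf w}$ is bounded. Let $\mathbf w^*$ be a limit point, approached along a subsequence with constant sign vector $\mathbf c$. Then $\mathbf v_{\mathbf c}$ is parallel to $\mathbf w^*$, so $\mathbf w^*$ is orthogonal to no sample. Thus $\mathbf v(\mathbf w^*)=\mathbf v_{\mathbf c}$, and $\mathbf w^*$ is fixed. A bounded sequence with vanishing steps and finitely many limit points converges.

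*Lemma 2.* It suffices to treat each of the finitely many maps obtained by freezing $\mathbf v=\mathbf v_{\mathbf c}$ and $L=\mathbf v_{\mathbf c}^\dagger\mathbf w$ in (3). Write $\mathbf v_{\mathbf c}=\ell\mathbf p$, with $\ell>0$ and $\|\mathbf p\|=1$. On a great circle $\mathbf w=\mathbf p\cos\theta+\mathbf n\sin\theta$,

$$\tilde{\mathbf w}=\mu\ell\,\mathbf p-\chi\mathbf w,\qquad \chi=\beta-(1-\mu)\ell\cos\theta .$$

So the circle is mapped into itself, and the line through the image has slope

$$\frac{-\chi\sin\theta}{\mu\ell-\chi\cos\theta}. \tag{6}$$

This quotient of real-analytic periodic functions is not constant, since it equals $\mp\beta/(\mu\ell)$ at $\theta=\pm\pi/2$. It therefore takes each value finitely often and is a local diffeomorphism off a finite set. Null subsets of the circle thus have null preimages. Fubini's theorem in polar coordinates about $\mathbf p$ gives the first claim.

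A point other than $\pm\mathbf p$ lies on exactly one such circle, so it has finitely many preimages. If $\mu=1$, then $\chi=\beta>0$, and only $\pm\mathbf p$ are mapped to $\pm\mathbf p$. ∎

## Appendix B
## Uniform Sampling Bounds

In the remaining appendices, $b=T^\alpha$ for a fixed $\alpha\in(0,1/100]$, which may be taken as small as we wish. Constants $C$ and $O(\cdot)$ in the estimates do not depend on $T$ or $\alpha$, and inequalities are asserted for large $T$. Bars denote the population versions of $L$, $\mathbf v$ and $\mathbf u$. Let $p(\mathbf w,h)$ be the pdf at zero of $\mathbf w^\dagger\mathbf z+h\nu$, where $\nu$ is an independent standard Gaussian variable.

**Lemma 3.** *Under A1–A2, w.h.p., the data are generic and the following hold for all unit vectors $\mathbf w,\mathbf w'$.*

- *G1) $\max_t\|\mathbf z_t\|\le b$, and the sample covariance has its eigenvalues in $[1/2,2]$.*
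- *G2) For every $r\ge1/T$, at most $bTr$ samples satisfy $|\mathbf w^\dagger\mathbf z_t|\le r$.*
- *G3) The error $\mathbf e=\mathbf v-\bar{\mathbf v}$ satisfies $\|\mathbf e(\mathbf w)-\mathbf e(\mathbf w')\|\le b\sqrt{\|\mathbf w-\mathbf w'\|/T}+b/T$ and $\|\mathbf e(\mathbf w)\|\le b/\sqrt T$.*
- *G4) $|\beta(\mathbf w)-2p(\mathbf w,h(\mathbf w))|\le T^{-1/4}$.*

*Proof.* Put $b_0=b^{1/(N+4)}$. By A2, w.h.p. all samples have norm at most $b_0$, and truncation at this level changes $\bar{\mathbf v}$ by $O(1/T)$. The law of large numbers completes G1. As the pdf of $\mathbf z$ is bounded,

$$P(\|\mathbf z\|\le b_0,\ |\mathbf w^\dagger\mathbf z|\le r)\le Cb_0^dr .$$

Fix a $1/T$-net of the sphere with $O(T^d)$ points. By Chernoff's bound, the truncated slab at a net point with $r=2^j/T$, $j\ge0$, contains more than $b_0^NTr$ samples with probability at most $e^{-b_0}$. Only $O(\log T)$ values of $j$ matter, so a union bound applies. Moving to the nearest net point widens a truncated slab by at most $b_0/T$. This gives G2.

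For two net points at distance $r$, the truncated summands of $\mathbf v(\mathbf w)-\mathbf v(\mathbf w')$ are bounded by $2b_0$ and vanish unless $|\mathbf w^\dagger\mathbf z|\le b_0r$. Their second moment is thus at most $Cb_0^{N+2}r$. Bernstein's inequality bounds the deviation of their average by $C(b_0^{N+3}r/T)^{1/2}+Cb_0^2/T$, except with probability $Ce^{-b_0}$. By the slab bounds, moving to a nearest net point changes $\mathbf v$ and $\bar{\mathbf v}$ by $O(b_0^{N+2}/T)$. A union bound gives the first part of G3, and $\mathbf w'=-\mathbf w$ gives the second.

Finally, G1 confines $h$ to a range of order $T^{-1/5}$. For fixed $(\mathbf w,h)$, (2) is an average of terms of size $O(T^{1/5})$ with mean $2p(\mathbf w,h)$. By Hoeffding's inequality, a deviation of $T^{-1/4}/2$ has probability at most $2\exp(-T^{1/10}/C)$. The average and its mean are $O(bT^{2/5})$-Lipschitz in $(\mathbf w,h)$, so a $1/T$-net gives G4. ∎

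Below we work on the event of Lemma 3.

## Appendix C
## Proof of Theorem 1

By Wintner's theorem, sums of independent symmetric unimodal variables are symmetric and unimodal [6]. Hence $p(\mathbf w,h)$ is the maximum of a pdf with variance $1+h^2$. A pdf bounded by $p$ has variance at least $1/(12p^2)$. So G3 and G4 give, uniformly on the sphere,

$$2\beta\ge\frac{2}{\sqrt3}-o(1)>1+o(1)\ge L .$$

Let $\mathbf w^*$ be a fixed point and $\ell=L(\mathbf w^*)$. Let $\mathbf w$ make a small angle $\theta>0$ with $\mathbf w^*$, so that $2\beta\cos\theta>\ell$. By Lemma 1 and (6), the angle $\theta^+$ between the lines through $F(\mathbf w)$ and $\mathbf w^*$ satisfies

$$\tan\theta^+=\frac{\beta\cos\theta}{|\ell-\beta\cos\theta|}\tan\theta>\tan\theta .$$

An orbit can therefore converge to $\mathbf w^*$ only by landing on it exactly. By Lemma 1, every initial vector with $\sigma_k\to0$ is an iterated preimage of one of finitely many points. By Lemma 2, there are at most countably many such vectors. ∎

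## Appendix D
## Proof of Theorem 2

By rotation we may take $\mathbf Q=\mathbf I$. Write $\mathbf z=(s_1,\mathbf a)$ and $\gamma=m-2f(0)=m(1-\rho)$. Let $\mathbf w\propto(1,\mathbf x)$ and $\mathbf w'\propto(1,\mathbf x')$ lie in the cap, and put

$$\Delta=\|\mathbf w-\mathbf w'\|,\qquad r=\|\mathbf w-\mathbf q_1\|+\|\mathbf w'-\mathbf q_1\| .$$

Then $(0,\mathbf x-\mathbf x')=\mathbf w-\mathbf w'+O(r\Delta)$. Independence, A3 and $\mathrm E\{\mathbf a\mathbf a^\dagger\}=\mathbf I$ give

$$\bar{\mathbf v}(\mathbf w)-\bar{\mathbf v}(\mathbf w')=2\,\mathrm E\int_{-\mathbf x^\dagger\mathbf a}^{-\mathbf x'^\dagger\mathbf a}(s,\mathbf a)f(s)\,\mathrm ds=2f(0)(\mathbf w-\mathbf w')+O(r\Delta).$$

Also, $\bar{\mathbf v}(\mathbf q_1)=m\mathbf q_1$ and $\mathbf q_1^\dagger(\mathbf w-\mathbf w')=O(r\Delta)$. Since $\bar L=\mathbf w^\dagger\bar{\mathbf v}$, it follows that $\bar L(\mathbf w)-\bar L(\mathbf w')=O(r\Delta)$, and hence

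$$\bar{\mathbf u}(\mathbf w)-\bar{\mathbf u}(\mathbf w')=-\gamma(\mathbf w-\mathbf w')+O(r\Delta). \tag{7}$$

As $\mathbf u=\bar{\mathbf u}+(\mathbf I-\mathbf w\mathbf w^\dagger)\mathbf e$, G3 yields

$$\mathbf u(\mathbf w)-\mathbf u(\mathbf w')=-\gamma(\mathbf w-\mathbf w')+O\big(r\Delta+b\sqrt{\Delta/T}+b/T\big). \tag{8}$$

Conditioning on $\mathbf a$ and $\nu$ and using A3 gives $p(\mathbf w,h)=f(0)+O(\|\mathbf w-\mathbf q_1\|+h)$. With G3 and G4, this implies

$$\beta=2f(0)+O(\|\mathbf w-\mathbf q_1\|+T^{-1/5}),\qquad \omega=\mu/\gamma+O(\|\mathbf w-\mathbf q_1\|+T^{-1/5}). \tag{9}$$

*Location of the optimizers.* For later use, we allow a set $I$ of at most $N$ samples to be left out. Let $\hat{\mathbf w}_I$ be the lexicographically first maximizer of $\gamma\sum_{t\notin I}|\mathbf w^\dagger\mathbf z_t|$ over the cap. Since $\bar{\mathbf u}$ is the tangential gradient of $\bar L$, (7) gives

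$$\bar L(\mathbf w)=m-\tfrac{\gamma}{2}\|\mathbf w-\mathbf q_1\|^2+O(\|\mathbf w-\mathbf q_1\|^3).$$

By G1 and G3, $\hat{\mathbf w}$ and all $\hat{\mathbf w}_I$ are then interior to the cap. At most $d$ samples are orthogonal to any of these points. These samples and the omitted ones each contribute at most $b/T$ to a directional derivative of $L$. First-order optimality therefore gives $\|\mathbf u\|\le2Nb/T$ at all these points. For small $\delta$, (7), G3 and (8) now imply

$$\|\hat{\mathbf w}-\mathbf q_1\|\le Cb/\sqrt T,\qquad \|\hat{\mathbf w}_I-\hat{\mathbf w}\|\le Cb^2/T. \tag{10}$$

*Error recursion.* Take $\mathbf w'=\hat{\mathbf w}$, and let $\Delta^+=\|F(\mathbf w)-\hat{\mathbf w}\|$. Since $\|\mathbf w+\omega\mathbf u\|\ge1$, normalization is the projection onto the unit ball, and it cannot increase the distance to $\hat{\mathbf w}$. By (8)–(10),

$$\Delta^+\le(1-\mu+C\Delta+CT^{-1/5})\Delta+Cb\sqrt{\Delta/T}+Cb/T. \tag{11}$$

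Set

$$R=b^3/T,\qquad \mathcal B=\{\mathbf w:\|\mathbf w-\hat{\mathbf w}\|\le R\}.$$

For small $\delta$, (11) gives $\Delta^+\le(1-\mu/4)\max(\Delta,R)$. So $F(\mathcal B)\subset\mathcal B$, and an orbit starting near the source stays in the cap and enters $\mathcal B$ within $O(\log T)$ steps.

If $\mu=1$ and $\Delta\ge R$, then (11) gives $\Delta^+\le C\Delta\max(\Delta,b^{-1/2})$. The error falls below $b^{-1/2}$ in $O(\log\log T)$ steps, and below $R$ in $O(1/\alpha)$ further steps. Taking $3\alpha\le\varepsilon$ completes the proof. ∎

## Appendix E
## Proof of Theorem 3

We use the convexity of $L$, in the spirit of [16]. By (9), $\omega L=1-\lambda+O(\delta+T^{-1/5})$ on the cap. Hence $\omega L$ stays in a compact subinterval of $(0,2)$. Moreover,

$$L(\mathbf w+\omega\mathbf u)\ge\mathbf v^\dagger(\mathbf w+\omega\mathbf u)=L+\omega\|\mathbf u\|^2,\qquad \|\mathbf w+\omega\mathbf u\|\le1+\tfrac12\omega^2\|\mathbf u\|^2 .$$

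Therefore

$$L(F(\mathbf w))-L(\mathbf w)\ge\frac{\omega(1-\omega L/2)}{\|\mathbf w+\omega\mathbf u\|}\|\mathbf u\|^2\ge\|\mathbf u\|^2/C .$$

The orbit stays in the cap and $L$ is bounded, so $\mathbf u(\mathbf w_k)\to\mathbf 0$. Then $\sigma_k\to0$ by (4), and Lemma 1 applies. ∎

## Appendix F
## Proof of Theorem 4

Let $C_d$ be the constant in (15) below, which depends only on $d$. Fix an integer $n$ such that

$$\Lambda:=|\lambda|^n/2\ge4(1+C_d).$$

Put $K=5dn+N(N+3)+2$ and $\eta=b^{-K}$. Take $\alpha\le1/(5K+20)$, so that $b^4T^{-1/5}\le\eta$. Constants other than $C_d$ may now depend on $n$.

### F.1 The Smooth Branches

Call $\mathbf c\in\{\pm1\}^T$ *local* if it is the sign vector of a point of $\mathcal B$. By G1 and G2, at most $2b^5$ sample hyperplanes meet any cap of radius $2R$. They cut it into at most $(2b^5+1)^d$ cells. In particular, there are at most $Cb^{5d}$ local sign vectors.

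By (8), $\mathbf u=O(R)$ on $\mathcal B$. So for local $\mathbf c$, we have $\|\mathbf v_{\mathbf c}\|=m+O(b/\sqrt T)$, and $\mathbf p_{\mathbf c}=\mathbf v_{\mathbf c}/\|\mathbf v_{\mathbf c}\|$ lies within $O(R)$ of $\hat{\mathbf w}$.

Let $F_{\mathbf c}$ be the smooth map obtained by freezing $\mathbf v=\mathbf v_{\mathbf c}$ and $L=\mathbf v_{\mathbf c}^\dagger\mathbf w$ in (4). On the cap $\|\mathbf w-\hat{\mathbf w}\|\le bR$, the frozen quantities satisfy

$$\mathbf u=\|\mathbf v_{\mathbf c}\|(\mathbf p_{\mathbf c}-\mathbf w)+O(b^2R^2),\qquad \omega\|\mathbf v_{\mathbf c}\|=1-\lambda+O(T^{-1/5}).$$

Consequently,

$$F_{\mathbf c}(\mathbf w)=\lambda\mathbf w+(1-\lambda)\mathbf p_{\mathbf c}+O(\eta/T). \tag{12}$$

By (2) and G1, the first and second derivatives of $\beta$ are $O(bT^{2/5})$ and $O(b^2T^{3/5})$. The derivative of $\mathbf w+\omega\mathbf u$ along a unit tangent vector $\mathbf n$ is thus

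$$(1-\omega L)\mathbf n-\omega(\mathbf n^\dagger\mathbf u)\mathbf w+(\partial_{\mathbf n}\omega)\mathbf u=\lambda\mathbf n+O(T^{-1/5}),$$

and the second derivatives of $F_{\mathbf c}$ are $O(b^2T^{4/5})$.

Introduce the chart $\mathbf w\propto\hat{\mathbf w}+\mathbf x/T$, with $\mathbf x\perp\hat{\mathbf w}$. On the cap above, it multiplies lengths by $T(1+O(bR))$. Caps centered at $\hat{\mathbf w}$ become balls in $\mathbb R^d$, and the sample hyperplanes become affine hyperplanes $H_t$. In this chart,

$$DF_{\mathbf c}=\lambda\mathbf I+O(T^{-1/5}),\qquad D^2F_{\mathbf c}=o(1). \tag{13}$$

By Lemma 2, almost every orbit avoids all the hyperplanes. This proves (a).

A *word* is a sequence $(\mathbf c_0,\dots,\mathbf c_{n-1})$ of local sign vectors. Let $\mathcal B^+$ be the cap of radius $3R$ about $\hat{\mathbf w}$. By (12), the composition of the first $k\le n$ branches of any word is defined on $\mathcal B^+$ and takes values within $O(R)$ of $\hat{\mathbf w}$. In the chart, its derivative is $\lambda^k\mathbf I+o(1)$ and its second derivative is $o(1)$.

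### F.2 Few Near-Incidences

**Lemma 4.** *W.h.p., for every word and every $\mathbf w_0\in\mathcal B^+$, the points $\mathbf w_{k+1}=F_{\mathbf c_k}(\mathbf w_k)$ satisfy $|\mathbf w_k^\dagger\mathbf z_t|\le b\eta/T$ for at most $d$ pairs $(k,t)$ with $0\le k<n$.*

*Proof.* Suppose there are $N=d+1$ such pairs. If two of them share a sample index, keep only those two. Otherwise keep all $N$. Let $I$ be the set of sample indices kept, so that $|I|\in\{1,N\}$.

The vector $\hat{\mathbf w}_I$ depends only on the samples outside $I$. By (10), it lies within $R$ of $\hat{\mathbf w}$. Let $\mathbf P$ be the projector onto its orthogonal complement, and put

$$\mathbf a_t=\mathbf P\mathbf z_t,\qquad \xi_t=T\hat{\mathbf w}_I^\dagger\mathbf z_t,\qquad \mathbf y_k=T\mathbf P\mathbf w_k .$$

All $\mathbf w_k$ are within $O(R)$ of $\hat{\mathbf w}_I$. Hence each kept pair satisfies

$$|\xi_t|\le Cb^4,\qquad \xi_t+\mathbf a_t^\dagger\mathbf y_k=O(b\eta).$$

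Since $T\mathbf P\mathbf p_{\mathbf c}=\mathbf P\mathbf Z\mathbf c/m+O(b^4/\sqrt T)$, iterating (12) gives

$$\mathbf y_k=\lambda^k\mathbf y_0+\mathbf g_k+O(\eta),\qquad \mathbf g_k=\frac{1-\lambda}{m}\sum_{j<k}\lambda^{k-1-j}\mathbf P\mathbf Z\mathbf c_j .$$

For a given word, $\mathbf g_k$ depends on the samples in $I$ only through their projections $\mathbf a_t$. Each kept pair now satisfies

$$\lambda^{-k}\xi_t+\mathbf a_t^\dagger\mathbf y_0+\lambda^{-k}\mathbf a_t^\dagger\mathbf g_k=O(b\eta).$$

We eliminate $\mathbf y_0$. If $|I|=1$, subtract the two equations, noting that $\lambda^{-k}\ne\lambda^{-k'}$ for $k\ne k'$. If $|I|=N$, the vectors $\mathbf a_t$ lie in a space of dimension $d$. Combine the equations using a linear relation among these vectors whose largest coefficient has modulus one. In both cases,

$$\Big|\sum_{t\in I}\theta_t\xi_t-\Gamma\Big|\le Cb\eta,\qquad \max_{t\in I}|\theta_t|\ge1/C. \tag{14}$$

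Here $\theta_t$ and $\Gamma$ can be chosen as measurable functions of the word, the kept pairs, the samples outside $I$ and the vectors $(\mathbf a_t)_{t\in I}$.

It remains to bound the probability of (14). Fix $I$ and the kept pairs, and condition only on the samples outside $I$. The entries outside $I$ of each $\mathbf c_j$ form a sign pattern that occurs within $2R$ of $\hat{\mathbf w}_I$. The word thus belongs to a list determined by the conditioning. On the event of Lemma 3, this list has at most $Cb^{5dn}$ members, so we may discard conditionings for which it is longer.

The samples in $I$ have a bounded joint pdf, and $\mathrm d\mathbf z_t=\mathrm d\mathbf a_t\,\mathrm d\xi_t/T$. For each listed word, integrate first over the $\xi_t$, subject to (14) and $|\xi_t|\le Cb^4$, and then over $\|\mathbf a_t\|\le b$. The resulting probability is at most

$$CT^{-|I|}\,b^{(d+4)|I|}\,b\eta .$$

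Summing over the words, the $O(1)$ choices of times and the at most $T^{|I|}$ sets $I$ of each size gives $Cb^{K-1}\eta=C/b\to0$. ∎

### F.3 Counting Cylinders

From now on, assume the conclusion of Lemma 4 and work in the chart, writing $B(\mathbf x,r)$ for an open ball. The *cylinder* of a word is the set of $\mathbf x\in\mathcal B$ such that $F^k(\mathbf x)$ has sign vector $\mathbf c_k$ for $0\le k<n$. The cylinders partition $\mathcal B$ up to a null set.

Let $\nu_r(\mathbf x)$ be the number of cylinders that meet $B(\mathbf x,r)$, and put $r_0=\eta/(2|\lambda|^n)$. We claim that, for every $\mathbf x_0$ and every $r\le r_0/2$,

$$\frac1{\mathrm{vol}\,B(\mathbf x_0,r_0/2)}\int_{B(\mathbf x_0,r_0/2)}(\nu_r-1)_+\le C_d\frac r{r_0}. \tag{15}$$

We may assume that $\mathcal D=B(\mathbf x_0,r_0)$ meets $\mathcal B$, so that $\mathcal D\subset\mathcal B^+$. Regard the words whose cylinders meet $\mathcal D$ as binary strings, with positions $(k,t)$ in lexicographic order. Arrange them in their prefix tree.

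Suppose the tree branches at position $(k,t)$. Let $\Psi$ be the composition of the $k$ maps $F_{\mathbf c_0},\dots,F_{\mathbf c_{k-1}}$ shared by the words below that node. Then $\Psi(\mathcal D)$ has points on both sides of $H_t$. Since $\Psi$ is $2|\lambda|^n$-Lipschitz, $\Psi(\mathbf x_0)$ lies within $\eta$ of $H_t$. So $(k,t)$ is one of the pairs counted in Lemma 4, for the starting point $\mathbf x_0$ and every word below the node. Each path from the root thus branches at most $d$ times. The tree therefore has at most $2^d$ leaves and fewer than $2^d$ branching nodes.

To each branching node attach the function $\psi$, equal to $\lambda^{-k}$ times the signed distance from $\Psi(\mathbf x)$ to $H_t$. Its gradient is within $1/2$ of a fixed unit vector. By Fubini's theorem, the set $\{|\psi|\le2r\}\cap\mathcal D$ has volume at most $8r(2r_0)^{d-1}$.

If $B(\mathbf x,r)\subset\mathcal D$ meets two cylinders, one of these functions vanishes somewhere in that ball, and then $|\psi(\mathbf x)|\le2r$. The integral in (15) is therefore at most $4^d\cdot8r(2r_0)^{d-1}$. This proves (15) with a constant independent of $n$.

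### F.4 A Uniform Bound on Densities

This step adapts the argument of [9], [17]. Let $\mathcal P$ be the operator that maps the pdf of a random point $\mathbf x\in\mathcal B$ to the pdf of $F(\mathbf x)$. For a pdf $g$ on $\mathcal B$, extended by zero to $\mathbb R^d$, define

$$M_rg(\mathbf x)=\operatorname*{ess\,sup}_{B(\mathbf x,r)}g,\qquad A(g)=\sup_{0<r\le r_0}\frac{r_0}r\Big(\int M_rg-1\Big).$$

For almost every $\mathbf x$, we have $g(\mathbf x)\le M_{r_0}g$ throughout $B(\mathbf x,r_0)$. Hence

$$\|g\|_\infty\le\frac{1+A(g)}{\mathrm{vol}\,B(\mathbf 0,r_0)}. \tag{16}$$

Let $\Phi$ be the composition of the $n$ branches of a word, $J=|\det D\Phi|$ its Jacobian, and $\Omega$ its cylinder. By (13), $\Phi$ expands distances on $\mathcal B^+$ by at least $\Lambda$, its image contains the unit neighborhood of $\Phi(\mathcal B)$, and $\log J$ is 1-Lipschitz.

The word contributes $(g1_\Omega/J)\circ\Phi^{-1}$ to $\mathcal P^ng$. On a ball $B(\mathbf y,r)$ with $r\le r_0$, this contribution vanishes unless $\mathbf y=\Phi(\mathbf x)$ for some $\mathbf x$ such that $B(\mathbf x,r/\Lambda)$ meets $\Omega$. In that case it is at most $e^rM_{r/\Lambda}g(\mathbf x)/J(\mathbf x)$. Changing variables and summing over words gives

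$$\int M_r\mathcal P^ng\le e^r\int\nu_{r/\Lambda}\,M_{r/\Lambda}g .$$

Next, $M_{r/\Lambda}g(\mathbf x)\le M_{r_0}g(\mathbf x_0)$ whenever $\|\mathbf x-\mathbf x_0\|<r_0/2$. Averaging over $\mathbf x_0$ and applying Fubini's theorem and (15), we get

$$\int(\nu_{r/\Lambda}-1)_+M_{r/\Lambda}g\le\frac{C_dr}{\Lambda r_0}\big(1+A(g)\big).$$

Combining these bounds with the definition of $A$ and the choice of $\Lambda$,

$$\int M_r\mathcal P^ng\le e^r\Big(1+\frac r{r_0}\cdot\frac{1+A(g)}4\Big).$$

Since $r_0\le1/8$ for large $T$, this implies

$$A(\mathcal P^ng)\le\tfrac12A(g)+1. \tag{17}$$

A single application of $\mathcal P$ multiplies $\|g\|_\infty$ by at most $Cb^{5d}$, the number of branches, because each branch is injective with Jacobian at least one. By (16) and (17), there is therefore a number $M=b^{K'}$, with $K'$ depending only on $N$ and $n$, that has two properties:

- If $g$ is a smooth pdf supported in $\mathcal B$, then $A(g)<\infty$, so $\mathcal P^kg\le M$ for all large $k$.
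- If $g_0$ is the uniform pdf on $\mathcal B$, then $A(g_0)\le2$, so $\mathcal P^kg_0\le M$ for all $k$.

We finally take $\alpha$ so small that $Mb^{5d+1}\le T^\varepsilon$.

### F.5 Completion of the Proof

Every orbit starting near the source enters $\mathcal B$. By Lemma 2, it suffices to prove (b)–(d) for almost every starting point in $\mathcal B$.

*Part (b).* Smooth pdfs are dense among all pdfs, and $\mathcal P$ does not increase $L^1$ distances. Every invariant pdf is therefore bounded by $M$. The Cesàro averages of $\mathcal P^kg_0$ are also bounded by $M$, so a subsequence converges weakly in $L^2(\mathcal B)$ to an invariant pdf $g_*$.

The normalized restriction of $g_*$ to an invariant set of positive mass is again an invariant pdf. Such a set thus has volume at least $1/M$. Hence $g_*$ has finitely many ergodic components, each with density at most $M$. With respect to surface measure, these densities are at most $2MT^d\le T^{d+\varepsilon}$.

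Let $X$ be the set of points of $\mathcal B$ whose empirical distributions converge to none of the components. By Birkhoff's theorem, $\int_Xg_*=0$. A point of $\mathcal B$ belongs to $X$ exactly when its image does, so $\int_X\mathcal P^kg_0=\int_Xg_0$ for all $k$. Passing to the limit of the averages gives $\int_Xg_0=0$.

*Parts (c) and (d).* By (13), $F_{\mathbf c}-\mathrm{id}$ has derivative $(\lambda-1)\mathbf I+o(1)$, and $\lambda\ne1$. The points of $\mathcal B$ that a given branch moves by at most $\tau$ on the sphere therefore lie in one ball of radius $CT\tau$ in the chart. Let $E_\tau$ be the union of these closed balls and of the hyperplanes $H_t$. It contains every point of $\mathcal B$ whose step is at most $\tau$. Its mass under any pdf bounded by $M$ is at most

$$CMb^{5d}(T\tau)^d\le T^\varepsilon(T\tau)^d .$$

Since $E_\tau$ is closed, (b) and the portmanteau theorem give (d).

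For a starting point drawn from $g_0$, the same bound gives $P(\sigma_k\le\tau)\le T^\varepsilon(T\tau)^d$ for every $k$. With $\tau=(k\log^2k)^{-1/d}$, these probabilities are summable over $k\ge2$, and the Borel–Cantelli lemma gives (c). ∎
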